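# Sampling Theory of the $L_1$ Fit in Two Way Tables with the Order Restriction

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Suppose that an $m\times n$ table is the sum of nondecreasing row effects, nondecreasing column effects and i.i.d. errors whose density is positive and Lipschitz near their median $0$. We prove that the order-restricted $L_1$ fit decouples when $\min(m,n)\ge C\log^4(mn)$. Up to an additive constant and a remainder of lower order, each set of fitted effects is a one-dimensional isotonic regression of the true effects plus averaged error signs. The bound is uniform over all monotone effects and needs no moments. We also compare median polish with the unrestricted $L_1$ fit, for bounded column effects and under somewhat stronger conditions on the density and the dimensions. Their column effects are equivalent in mean absolute difference if $n$ is even or $m=o(n^2)$. If $n$ is odd and $m$ is at least of order $n^2$, median polish can keep a bias of order $1/n$ however long it runs.

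## 1. Introduction

Let $(a_{ij})$ be an $m\times n$ table. Chung [1] smooths it by solving

$$(P):\quad \min\sum_{i=1}^m\sum_{j=1}^n|a_{ij}-r_i-s_j|,\qquad r_1\le\dots\le r_m,\quad s_1\le\dots\le s_n,$$

with a finite network flow algorithm. We write $(P_0)$ for the problem without the order restriction. Flow methods for $(P_0)$ are due to Kemperman [4] and Fink [5]. They were prompted by Tukey's median polish [2], [3], which can stop short of the minimum. These works explain how to compute the fit. We ask how close it comes to the effects that generated the table, and whether median polish is statistically any worse.

For a single factor, the limit law of isotonic median regression is known [6], [7]. For additive isotonic *least squares*, Mammen and Yu [8] proved that each component is estimated as well as if the others were known. They assume a random design, subexponential errors and strictly increasing differentiable components, and they conjecture that flat parts can be allowed. On a complete table least squares splits into one-dimensional problems by orthogonality, and Ren [9] gives its limit laws. Without the order restriction, quantile regression with one-way fixed effects is studied in [10]. Chiang, Galvao, Wei and Wu [11] treat two-way effects, with covariates, when $m$ and $n$ grow at the same rate. We know of no corresponding theory for $(P)$ or for median polish.

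The $L_1$ problem does not split. Moreover, in a long table the errors in the row effects can be much larger than the accuracy sought for the column effects. Our main result is that $(P)$ nevertheless decouples to first order. We assume i.i.d. errors with a regular density near the median, and that the shorter side exceeds a power of the logarithm of the longer one. The monotone effects may have flat parts, jumps and any range. The result concerns contrasts; the overall level of the table is not treated.

The proof uses the integrality of Chung's dual to detach two groups of columns from their neighbours. Once the fitted effects of these columns are fixed, their residuals can be exchanged within rows without changing the rest of the fit. Thus we never take a union bound over the row parameters in the fine estimate. Permutation within rows is the idea behind classical median tests [13], and Lemma 3.2 is a monotonicity property of a kind familiar for network flows [14].

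The same method determines when median polish matches $(P_0)$. The answer depends on the parity of the row length. Artifacts of median polish for small odd dimensions have been observed in microarray data [12].

## 2. Main Theorems

Throughout, $a_{ij}=\alpha_i+\beta_j+\varepsilon_{ij}$. The effects are deterministic, and they are nondecreasing whenever $(P)$ is considered.

CONDITION F: The $\varepsilon_{ij}$ are independent with a common continuous distribution function $F$. We have $F(0)=1/2$, and near $0$ there is a positive Lipschitz density $f$.

We choose the unit of measurement so that $2f(0)=1$. Let $\operatorname{Iso}$ be the Euclidean projection onto the nondecreasing vectors, and put

$$N=\min(m,n),\qquad L=\log(mn),\qquad \xi_j=\frac1m\sum_{i=1}^m\operatorname{sgn}\varepsilon_{ij},\qquad s^*=\operatorname{Iso}(\beta+\xi).$$

Thus $s^*$ is an ordinary isotonic regression with $m$ bounded errors at each of $n$ points, and it does not involve $\alpha$. We state the results for columns; transposition gives them for rows. The letter $C$ denotes varying constants that depend only on $F$, and for median polish also on the bound $V$ below.

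THEOREM 2.1 (Decoupling Theorem). *Assume Condition F. There are $C_0,C_1$, depending only on $F$, with the following property. Let $N\ge C_0L^4$ and $\eta=C_1L^{1/2}N^{-1/6}$. For any nondecreasing $\alpha,\beta$, with probability at least $1-1/(mn)$, every solution $(r,s)$ of $(P)$ admits a constant $\gamma$ such that*

$$\max\{(s_j-\gamma)-s^*_k,\ \ s^*_j-(s_k-\gamma)\}\le\frac{\eta}{\sqrt{m(k-j+1)}}\qquad\text{for all } j\le k.$$

Note that $\eta\le C N^{-1/24}$. We take $C_0$ so large that $\eta\le1/8$.

The next theorem shows that the remainder is negligible at every index. Let $k_j$ be the largest $k\le\min(j,n+1-j)$ such that $\beta_{j+k-1}-\beta_{j-k+1}\le(mk)^{-1/2}$, and let $\sigma_j=(mk_j)^{-1/2}$.

THEOREM 2.2 (Oracle property). *Under the assumptions of Theorem 2.1, fix any $j$. With probability at least $1-C\sqrt\eta$, every solution of $(P)$ and its constant $\gamma$ satisfy*

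$$|s_j-\gamma-s^*_j|\le\sqrt\eta\,\sigma_j .$$

*On the other hand, $\mathbb P(|s_j^*-\beta_j|\ge\sigma_j/6)\ge1/C$.*

Hence every limit law of $(s^*_j-\beta_j)/\sigma_j$ passes to $s_j-\gamma$, jointly for finitely many $j$, and $\gamma$ cancels from contrasts. This covers the normal law for well separated effects and the laws on flat parts. It also covers the cube-root law [16], [9]: if $\beta_j=g(j/n)$ for a fixed nondecreasing $C^1$ function $g$, $j/n\to t\in(0,1)$, $g'(t)>0$ and $m=o(n^2)$, then $(mn)^{1/3}(s_j-\gamma-\beta_j)$ tends in law to $(4g'(t))^{1/3}$ times Chernoff's variable.

Median polish starts from $s=0$ and alternates

$$r_i\leftarrow\operatorname{med}_j(a_{ij}-s_j),\qquad s_j\leftarrow\operatorname{med}_i(a_{ij}-r_i).$$

The median of an even sample is the average of its two middle values. Let $s^{(t)}$ be the column effects after $t$ cycles, and put $\operatorname{dist}(s,s')=\min_\gamma n^{-1}\sum_j|s_j-s'_j-\gamma|$.

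THEOREM 2.3. *Assume Condition F, with a density that is bounded, continuous and positive on all of $\mathbb R$. Let $N\to\infty$ with $N/L^6\to\infty$, let $|\beta_j|\le V$ for a fixed $V>0$, and let $s$ be the column effects of any solution of $(P_0)$.*

(a) *With probability tending to one,*

$$\limsup_{t\to\infty}\operatorname{dist}(s^{(t)},s)\le \frac{CL^{1/2}N^{-1/8}}{\sqrt m}+\frac Cn\,\mathbf 1\{n\text{ odd}\}.$$

(b) *Let $n$ be odd and $\liminf m/n^2>0$. Let $\beta=Vv$, where $v_j=\operatorname{sgn}(j-n/2)$. Define $\mu$ by $F(\mu-V)+F(\mu+V)=1$, and put*

$$\kappa_0=\frac{2F(\mu-V)}{f(\mu-V)+f(\mu+V)},\qquad \kappa=\min(1,\kappa_0)>0 .$$

*Then $\sup_{t\ge2}\operatorname{dist}(s^{(t)},\,s-\kappa v/n)=o_P(1/n)$.*

The sampling error of $s$ has order $m^{-1/2}$. Under these assumptions, therefore, median polish matches the $L_1$ fit to $o_P(m^{-1/2})$ for all bounded effects **if and only if $m/n^2\to0$ along the tables with $n$ odd**.

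## 3. Dual Problem

Put $x=r-\alpha$ and $y=s-\beta$, so that the residuals are $\varepsilon_{ij}-x_i-y_j$. A *shift* replaces $(x,y)$ by $(x+t,y-t)$. A *sign matrix* for $(x,y)$ is a matrix $w$ with entries in $[-1,1]$ that equals the sign of the residual wherever the residual is nonzero.

The row and column sums of $w$ are $W_i$ and $W^j$, and their sums over sets are $W_A$ and $W^B$. For other vectors, $g(J)=\sum_{j\in J}g_j$. The norm $\|\cdot\|$ is the maximum norm.

We use Chung's duality theorem [1, Theorem 2.3 and Section 3] in the following form. Every solution of $(P)$ has a sign matrix with entries in $\{0,\pm1\}$ whose partial sums $b_i=W_1+\dots+W_i$ and $c_j=W^1+\dots+W^j$ satisfy

$$b_i,c_j\ge0,\qquad b_m=c_n=0,\qquad b_i=0\ \text{ if } r_i<r_{i+1},\qquad c_j=0\ \text{ if } s_j<s_{j+1}.\tag{3.1}$$

For $(P_0)$ the same holds with all $b_i=c_j=0$.

Similarly [15], a nondecreasing $t$ equals $\operatorname{Iso}(z)$ if and only if the partial sums of $z-t$ are nonnegative and vanish at $n$ and at the jumps of $t$. In that case, for an interval $I=[u,v]$,

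$$(z-t)(I)\ge0\ \text{ if $u$ begins a level set of }t,\qquad (z-t)(I)\le0\ \text{ if $v$ ends one.}\tag{3.2}$$

Fix $\delta>0$. A *scheme* consists of

- disjoint sets of columns $J,K$ and a bijection $\pi:J\to K$;
- numbers $y'_j\in[-2\delta,2\delta]$ for $j\in T=J\cup K$;
- integers $\lambda_j$ for $j\notin T$.

Let $\mathcal X$ be the set of $x\in[-\delta,\delta]^m$ with $\alpha+x$ nondecreasing. Let $\mathcal Y$ be the set of $(y_j)_{j\notin T}$ with entries in $[-\delta,\delta]$ such that $\beta_j+y_j\le\beta_{j+1}+y_{j+1}$ whenever $j,j+1\notin T$. For unrestricted fits, omit the order constraints from both sets.

The *pinned problem* fixes $y_j=y_j'$ on $T$ and minimizes

$$\sum_{i,j}|\varepsilon_{ij}-x_i-y_j|+\sum_{j\notin T}\lambda_jy_j\qquad\text{over }\mathcal X\times\mathcal Y.$$

Call $(x,y,w)$ *stationary* if $w$ is a sign matrix for $(x,y)$, the vector $(W_i)$ lies in the normal cone of $\mathcal X$ at $x$, and $(W^j-\lambda_j)_{j\notin T}$ lies in the normal cone of $\mathcal Y$ at $(y_j)_{j\notin T}$. This definition places no condition on the values of $y$ on $T$. The pinned problem has a solution by compactness, and its optimality condition yields a stationary triple.

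LEMMA 3.1. *A solution of $(P)$ with $\|x\|,\|y\|\le\delta$, together with $w$ from (3.1), is stationary for*

$$\lambda_j=c_j\mathbf 1\{j+1\in T\}-c_{j-1}\mathbf 1\{j-1\in T\}.$$

PROOF: We have $W_i=b_i-b_{i-1}$. Likewise $W^j-\lambda_j$ is $c_j-c_{j-1}$ with the multipliers of the deleted constraints removed. Summation by parts and (3.1) give both normal cone conditions. ∎

LEMMA 3.2. *Let $(x,y,w)$ and $(x',y',w')$ be stationary for the same $T$ and $\lambda$. If $y'>y$ on $J$ and $y'<y$ on $K$, then $W'^J\le W^J$ and $W'^K\ge W^K$.*

PROOF: Let $A=\{i:x_i'<x_i\}$ and $B=\{j:y_j'>y_j\}$, so that $B\cap T=J$. The set $\mathcal X$ is defined by bounds on coordinates and on differences of coordinates. Hence $x-t1_A$ and $x'+t1_A$ belong to $\mathcal X$ for small $t>0$: a tight constraint violated by one of these moves would already be violated by the other point. Therefore $W_A\ge0\ge W'_A$. The same argument in $\mathcal Y$ gives

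$$W^{B\setminus J}\le\lambda(B\setminus J)\le W'^{B\setminus J}.$$

Put $D=w'-w$. The residuals strictly decrease on $A^c\times B$, so $D\le0$ there. They strictly increase on $A\times B^c$, so $D\ge0$ there. Consequently

$$W'^J-W^J\le W'^B-W^B=(W'_A-W_A)+\sum_{A^c\times B}D_{ij}-\sum_{A\times B^c}D_{ij}\le0 .$$

For the second inequality, interchange the two triples and the sets $J,K$. ∎

## 4. Exchange within Rows

To a triple $(x,y,w)$ we attach its *defect*

$$d_j=W^j/m-\xi_j+y_j .$$

We show that the defect is nearly the same in different columns. In this section $\delta$ is below a small constant depending on $F$.

LEMMA 4.1. *For each scheme there is a random stationary triple $(x',y',w')$, with the prescribed values on $T$, such that for every $H\ge1$, with probability at least $1-4\exp(-H)$,*

$$|d'(J)-d'(K)|\le C\Big(\delta\sum_{j\in J}|y'_j-y'_{\pi j}|+\sqrt{\delta|J|H/m}+H/m\Big).$$

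PROOF: For $j\in T$, let $z_{ij}$ be $\varepsilon_{ij}-y'_j$ truncated to $[-2\delta,2\delta]$. Since $\|x\|\le\delta$ on $\mathcal X$, truncation changes the pinned objective by a constant and leaves the sign matrices unchanged. The pinned problem is also unchanged if $z_{ij}$ and $z_{i,\pi j}$ are exchanged, because no condition is imposed on the column sums over $T$.

Sort each pair $(z_{ij},z_{i,\pi j})$, $j\in J$. Choose a stationary triple for the sorted table by a fixed measurable rule, such as the lexicographically least one. Then undo the sorting in the sign matrix. This defines $(x',y',w')$.

Let $\mathcal G$ be generated by the sorted pairs and the columns outside $T$. Put $R_{ij}=w'_{ij}-\operatorname{sgn}z_{ij}$, which vanishes if $|z_{ij}|>\delta$. Let $\chi_{ij}$ indicate that the pair $(z_{ij},z_{i,\pi j})$ meets $[-\delta,\delta]$. Then

$$R_{ij}-R_{i,\pi j}=\omega_{ij}G_{ij},$$

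where $G_{ij}$ is $\mathcal G$-measurable, $|G_{ij}|\le4\chi_{ij}$, and $\omega_{ij}=\pm1$ records the order of the pair. Ties occur almost surely only when $\chi_{ij}=0$.

The law of $z_{ij}$ has density $f(\cdot+y'_j)$ on $(-2\delta,2\delta)$, and atoms $F(y_j'-2\delta)$ and $1-F(y_j'+2\delta)$ at the endpoints. Put $\Delta_j=|y'_j-y'_{\pi j}|$. By Condition F, the likelihood ratio of $z_{ij}$ to $z_{i,\pi j}$ is $1+O(\Delta_j)$ everywhere. Given $\mathcal G$, the $\omega_{ij}$ of the untied pairs are therefore independent, with means $O(\Delta_j)$.

Let $S=\sum_i\sum_{j\in J}\omega_{ij}G_{ij}$. For $|t|\le1$,

$$\mathbb E[\exp(tS)\mid\mathcal G]\le\prod_{i,\ j\in J}\big(1+C\chi_{ij}(|t|\Delta_j+t^2)\big).$$

The $\chi_{ij}$ are independent with means $O(\delta)$, so

$$\mathbb E\exp(tS)\le\exp\big(C\delta m(|t|\Delta(J)+t^2|J|)\big).$$

Chernoff's bound gives $|S|\le C(\delta m\Delta(J)+\sqrt{\delta m|J|H}+H)$ with probability at least $1-2\exp(-H)$.

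Finally, with $\psi=2F-1$,

$$md'_j=\sum_iR_{ij}+\sum_i\big(\operatorname{sgn}z_{ij}-\operatorname{sgn}\varepsilon_{ij}+\psi(y'_j)\big)+m\big(y'_j-\psi(y'_j)\big).$$

The terms of the second sum are independent, bounded and centred, with variance $O(\delta)$, so Bernstein's inequality controls their contribution. Since $\psi'=1+O(\delta)$ on $[-2\delta,2\delta]$, the last terms contribute $O(\delta m\Delta(J))$. ∎

PROPOSITION 4.2. *Fix a family of at most $\exp(H)$ schemes, where $H\ge L$. With probability at least $1-4(mn)^{-3}$ the following holds. If $(x,y,w)$ is stationary for a scheme of the family, $y<y'\le y+h$ on $J$ and $y-h\le y'<y$ on $K$, then*

$$d(K)-d(J)\le C\Big(\delta\sum_{j\in J}|y_j-y_{\pi j}|+|J|h+\sqrt{\delta|J|H/m}+H/m\Big).$$

PROOF: Apply Lemma 4.1 with $4H$ to each scheme. Lemma 3.2 gives $d(K)-d(J)\le d'(K)-d'(J)+2|J|h$. ∎

We also need a rough bound that places the solutions in the box. With probability at least $1-(mn)^{-2}$, the following three statements hold.

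(E1) For all $x,y$ and all sets $A$ of rows and $B$ of columns,

$$\Big|\sum_{A\times B}\big(\mathbf 1\{\varepsilon_{ij}\le x_i+y_j\}-F(x_i+y_j)\big)\Big|\le CmnN^{-1/2},$$

and the same is true with strict inequality in the indicator.

(E2) The empirical distribution function of the errors in each row and each column is uniformly within $C\sqrt{L/N}$ of $F$.

(E3) $|\xi(I)|\le C\sqrt{L|I|/m}$ for all intervals $I$.

For (E1), the sets $\{(i,j,e):e\le x_i+y_j\}$ form a VC class of dimension $O(m+n)$. Symmetrization and the entropy bound [17, Sections 2.3 and 2.6] bound the expected supremum over the whole table by $C\sqrt{mn(m+n)}$. The bounded differences inequality gives the probability. Subsets are obtained by sending the other coordinates to $-\infty$, and strict inequalities by taking limits. Statements (E2) and (E3) follow from the Dvoretzky–Kiefer–Wolfowitz and Hoeffding inequalities. We work on this event from now on.

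LEMMA 4.3. *Let $\sqrt{L/N}\le\rho\le1/C$, and suppose that $|x_i|\le\rho$ for all but $\rho m$ rows. If $(x,y)$ solves $(P)$ or $(P_0)$, or if each column of residuals has median zero, then $\|y\|\le C\rho$. The transposed statement also holds.*

PROOF: If at least half the residuals in column $j$ are nonnegative, then at least $(1/2-\rho)m$ of its errors are at least $y_j-\rho$. By (E2), $y_j\le C\rho$.

It remains to find such a column among those where $y$ is largest. This is immediate except for $(P)$. There $y=s-\beta$ is nonincreasing on each level set of $s$, so the set $B$ where $y$ is largest meets each level set in an initial segment. By (3.1), $W^B\ge0$. Hence $W^j\ge0$ for some $j\in B$, and this column has the required property. The lower bound is symmetric. ∎

LEMMA 4.4. *If $N\ge C_0L^4$, every solution of $(P)$ or $(P_0)$ satisfies $\|x\|,\|y\|\le CN^{-1/4}$ after a shift.*

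PROOF: Shift so that $y$ has median zero. Let $A=\{i:x_i>0\}$ and $B=\{j:y_j<0\}$. As in the preceding proof, (3.1) gives $W_A\ge0\ge W^B$. Thus $\sum_{A\times B^c}w_{ij}-\sum_{A^c\times B}w_{ij}\ge0$, and (E1) yields

$$\sum_{A\times B^c}\psi(x_i+y_j)-\sum_{A^c\times B}\psi(x_i+y_j)\le CmnN^{-1/2}.$$

Every cell contributes a nonnegative amount to the left side, and $|B^c|\ge n/2$. Hence at most $CmN^{-1/4}$ rows have $x_i>N^{-1/4}$. The same holds for $x_i<-N^{-1/4}$. Apply Lemma 4.3 and then its transpose. ∎

## 5. Proof of the Decoupling Theorem

Let $\sqrt{L/N}\le\delta\le1/(CL)$ be deterministic, and put $\theta=(\delta L)^{1/3}$. Consider any solution of $(P)$ with $\|x\|,\|y\|\le\delta$.

Call an interval $J$ *tame* if the range of $s$ on $J$ is at most $(m|J|)^{-1/2}$. Level sets of $s$ are tame, and so are subintervals of tame intervals. Define

$$\|g\|_*=\max_{J\text{ tame}}\frac{|g(J)|}{\sqrt{|J|/m}}.$$

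PROPOSITION 5.1. *Outside an event of probability $4(mn)^{-3}$, every such solution admits a constant $\gamma$ and a vector $e$ with*

$$s-\gamma=\operatorname{Iso}(\beta+\xi+e),\qquad \|e\|_*\le C\theta .$$

PROOF: *Comparing two intervals.* Let $J,K$ be disjoint tame intervals of length $\ell$, let $\pi$ be the translation, and let $h=\theta(m\ell)^{-1/2}\le\delta$. Round $s$ strictly upwards to $h\mathbb Z$ on $J$ and strictly downwards on $K$. Subtract $\beta$ to obtain $y'$, and take $\lambda$ from Lemma 3.1.

We count the schemes that can arise. There are at most $n^3$ choices of $J,K$. The vector $\lambda$ is determined by at most four integers in $[0,mn]$. On each interval the rounded sequence has at most $4\delta/h+1\le(mn)^C$ possible first values, and it then rises by at most $1/\theta+2$ steps of size $h$. So all these schemes lie in a deterministic family of size at most $\exp(H)$, with $H=CL/\theta$.

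We have $\delta L/\theta=\theta^2$. Also $\theta^2\ge LN^{-1/3}$, so $H/m\le C\theta m^{-1/2}$. Proposition 4.2, applied in both orders, gives

$$|d(J)-d(K)|\le C\theta\sqrt{\ell/m}+C\delta\sum_{j\in J}|y_j-y_{\pi j}|.\tag{5.1}$$

*Choosing the constant.* Let $K_q$ be a tame interval whose length $2^q$ is the largest possible power of two. Let $\gamma$ be the average of $d$ over $K_q$. Put

$$e=d-\gamma,\qquad \hat y=y-\gamma,\qquad \hat s=s-\gamma,\qquad M=\big\|\,|\hat y|\,\big\|_* .$$

Then $\beta_j+\xi_j+e_j-\hat s_j=W^j/m$, so (3.1) shows that $\hat s=\operatorname{Iso}(\beta+\xi+e)$.

By (5.1), any two tame intervals of the same length $\ell$ satisfy

$$|e(J)-e(K)|\le E\sqrt{\ell/m},\qquad E=C(\theta+\delta M).$$

If they overlap, apply (5.1) to $J\setminus K$ and $K\setminus J$.

Choose $K_q\supset K_{q-1}\supset\dots\supset K_0$ by repeated halving. The averages of $e$ over $K_p$ and $K_{p+1}$ differ by at most $E/(2\sqrt{m2^p})$, and the average over $K_q$ is zero. Summing gives $|e(K_p)|\le2E\sqrt{2^p/m}$. Any tame interval of length $2^p$ can be compared with $K_p$, and a general tame interval can be split according to the binary expansion of its length. Therefore

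$$\|e\|_*\le C(\theta+\delta M).\tag{5.2}$$

*Bounding $M$.* Put $Q=\|\xi+e\|_*$. Let $J$ be tame with first element $j$, let $u$ begin the level set of $j$, and let $g_l=\hat s_j-\beta_l$. The sequence $g$ is nonincreasing and equals $\hat y$ on $[u,j]$. On $J$ we have $g\le\hat y\le g+(m|J|)^{-1/2}$.

If $g$ is positive somewhere on $J$, let $v$ be the last such index. The interval $[u,v]$ is a union of at most two tame intervals, so (3.2) gives

$$g([u,v])\le\hat y([u,v])\le(\xi+e)([u,v])\le2Q\sqrt{(v-u+1)/m}.$$

The average of $g$ over $[j,v]$ is at most its average over $[u,v]$. Hence $g^+(J)\le2Q\sqrt{|J|/m}$ and $\hat y^+(J)\le(2Q+1)\sqrt{|J|/m}$. The negative part is treated by reversing the order and the signs.

With (E3) we obtain $M\le4Q+2\le C\sqrt L+4\|e\|_*$. Insert this in (5.2). Since $\delta$ is small and $\delta\sqrt L\le\theta$, we get $\|e\|_*\le C\theta$. ∎

The bound on $e$ concerns only intervals that are tame for the fitted vector itself. The next proposition shows that this is enough.

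PROPOSITION 5.2. *If $\hat s=s-\gamma=\operatorname{Iso}(\beta+\xi+e)$ and $\|e\|_*\le1/2$, then for $j\le k$,*

$$\max\{\hat s_j-s_k^*,\ s_j^*-\hat s_k\}\le\frac{2\|e\|_*}{\sqrt{m(k-j+1)}}.$$

PROOF: Let $I=[u,v]$, where $u$ begins the level set of $\hat s$ containing $j$, and $v$ ends the level set of $s^*$ containing $k$. Put $G=\sum_{l\in I}(\hat s_l-\hat s_u)$. Applying (3.2) to both projections gives

$$|I|(\hat s_j-s^*_k)+G\le(\hat s-s^*)(I)\le e(I).\tag{5.3}$$

Partition $I$ greedily from the left into tame intervals, of lengths $\ell_1,\dots,\ell_q$. For $p<q$, the $p$th interval cannot be extended by one element. So $\hat s-\hat s_u\ge(2m\ell_p)^{-1/2}$ on the next interval. Using $\ell'/\sqrt\ell\ge2\sqrt{\ell'}-\sqrt\ell$, we get

$$\sqrt{2m}\,G\ge\sum_{p<q}\frac{\ell_{p+1}}{\sqrt{\ell_p}}\ge\sum_{p\le q}\sqrt{\ell_p}-2\sqrt{\ell_1}.$$

Thus $e(I)\le\|e\|_*\big(2\sqrt{|I|/m}+\sqrt2\,G\big)$. The term in $G$ is absorbed by the left side of (5.3), and $|I|\ge k-j+1$. This proves the first bound. Reversing the order and the signs gives the second. ∎

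PROOF OF THEOREM 2.1: By Lemma 4.4, we may first apply Propositions 5.1 and 5.2 with $\delta=CN^{-1/4}$. This gives $\|s-\gamma-s^*\|\le m^{-1/2}$.

The map $\operatorname{Iso}$ preserves order and commutes with adding constants, so $\|s^*-\beta\|\le\|\xi\|$. After a shift, therefore, $\|y\|\le C\sqrt{L/m}$. The transpose of Lemma 4.3 then gives $\|x\|\le C\sqrt{L/N}$.

Now apply the two propositions again with $\delta=C\sqrt{L/N}$, for which $\theta=CL^{1/2}N^{-1/6}$. The exceptional probabilities total at most $1/(mn)$. ∎

PROOF OF THEOREM 2.2: Write $k=k_j$, $\sigma=\sigma_j$ and $h=\lfloor\eta k\rfloor$. Theorem 2.1 gives

$$s^*_{j-h}-\sqrt\eta\,\sigma\le s_j-\gamma\le s^*_{j+h}+\sqrt\eta\,\sigma .$$

It suffices to show that $s^*$ is constant on $[j-h,j+h]$ with probability at least $1-C\sqrt\eta$. We may assume $h\ge1$, so that $k\ge8$.

Put $k'=\lfloor k/2\rfloor$ and $t=\eta^{-1/4}$. By Kolmogorov's inequality, outside an event of probability $C/t^2$, all averages of $\xi$ over $k'$ consecutive indices in $[j-k+1,j+k-1]$ have absolute value at most $t\sigma$.

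Suppose in addition that $s^*_l<s^*_{l+1}$ for some $l\in[j-h,j+h-1]$. By (3.2), every average of $\beta+\xi$ over an interval ending at $l$ is less than every average over an interval starting at $l+1$. Hence, for all $a\le k'$,

$$\xi([l-a+1,l])\le a(t+1)\sigma,\qquad \xi([l+1,l+a])\ge-a(t+1)\sigma .$$

These two families of inequalities are independent. Each says that a random walk $S_a$, with steps distributed as $X=(t+1)\sigma+\xi_1$, stays nonnegative for $k'$ steps. Let $p$ be the probability of this.

Put $M_a=\max(0,S_1,\dots,S_a)$. Kac's identity [18] states that $\mathbb E(M_a-M_{a-1})=\mathbb ES_a^+/a$. By time reversal, $\mathbb P(S_{k'}=M_{k'})=p$, and on that event $M_{k'+1}-M_{k'}$ is the positive part of the next step. Therefore

$$p\,\mathbb EX^+\le\frac{\mathbb ES^+_{k'+1}}{k'+1}\le Ct\sigma .$$

As $\mathbb EX^+\ge1/(C\sqrt m)$, we have $p\le Ct/\sqrt k$. The probability of a jump is thus at most $C/t^2+2hp^2\le C\sqrt\eta$.

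For the last assertion, the maximality of $k$ allows us to assume, after reversing order and signs if necessary, that $\beta_l\ge\beta_j+\sigma/3$ for all $l$ with $j+k\le l\le n$. Let $u=j-k+1$. By (3.2), $s_j^*$ is at least the average of $\beta+\xi$ over $[u,v]$ for some $v\ge j$. For every $v\ge j$,

$$\sum_{l=u}^v\Big(\beta_l+\xi_l-\beta_j-\frac\sigma6\Big)\ge\xi([u,j])-2k\sigma+\Big[\xi([j+1,v])+\frac\sigma6(v-j-k)^+\Big].$$

By the Hájek–Rényi inequality, the bracket is at least $-Ck\sigma$ for all $v$ with probability at least $1/2$. The independent variable $\xi([u,j])$ is a normalized sum of $mk$ signs with standard deviation $k\sigma$. Since $m$ is large, it exceeds $(C+2)k\sigma$ with probability bounded away from zero. On both events, $s^*_j\ge\beta_j+\sigma/6$. ∎

## 6. Median Polish

In this section the assumptions of Theorem 2.3 hold, and schemes carry no order constraints.

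PROPOSITION 6.1. *Let $\delta=CN^{-1/4}$. With probability tending to one, every $(x,y)$ with $\|x\|,\|y\|\le\delta$ that has an integer sign matrix with zero row sums satisfies*

$$\operatorname{dist}(y,\xi)\le C\sqrt{\delta L/m}+\frac{C}{mn}\sum_j|W^j|.$$

PROOF: Use all schemes with $|J|=|K|=\lfloor n/2\rfloor$, increasing $\pi$, values $y'_j\in(mn)^{-1}\mathbb Z$, and $|\lambda_j|\le m$ on the remaining column, if there is one. Their number is at most $\exp(CnL)$. The given triple is stationary when $\lambda_j=W^j$.

Let $J$ and $K$ be the columns with the smallest and the largest defects, and let $\gamma$ be the median defect. Proposition 4.2 gives

$$\sum_j|d_j-\gamma|=d(K)-d(J)\le C\delta\sum_j|y_j-\gamma|+Cn\sqrt{\delta L/m}.$$

Now use $y_j-\gamma-\xi_j=d_j-\gamma-W^j/m$ and (E3), and absorb the term $C\delta\sum_j|y_j-\gamma-\xi_j|$. ∎

In particular, by Lemma 4.4, the solutions of $(P_0)$ satisfy

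$$\operatorname{dist}(s,\beta+\xi)\le CL^{1/2}N^{-1/8}m^{-1/2}.\tag{6.1}$$

PROOF OF THEOREM 2.3(a): Put $\rho=N^{-1/4}$. Suppose that $y$ has range at most $2V$, as it does at the start, and let $x$ result from a row sweep. Define $t_0$ by $\sum_jF(t_0+y_j)=n/2$. This sum has slope at least $n/C$ near $t_0$.

If $x_i>t_0+\rho$, at most half the cells in row $i$ satisfy $\varepsilon_{ij}\le t_0+\rho+y_j$. By (E1) there are at most $C\rho m$ such rows. The same holds below $t_0-\rho$. Lemma 4.3 shows that the next $y$ has range at most $C\rho$. By induction and the transposed lemma, from the second row sweep onwards every iterate satisfies $\|x\|,\|y\|\le C\rho$ after a shift.

Let $(x,y)$ be a cluster point of the shifted iterates taken after row sweeps. By continuity, its residual rows have median zero. The $L_1$ norms of the iterates are nonincreasing and converge, so a column sweep from $(x,y)$ cannot lower the norm. Hence, if column $j$ has $Z_j$ zero residuals, its numbers of positive and negative residuals differ by at most $Z_j$. Choosing signs at the zero cells row by row, we obtain an integer sign matrix with $W_i=0$ and $|W^j|\le2Z_j$.

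Almost surely no alternating sum of errors around a cycle of the row–column graph vanishes. So the zero cells form a forest, and their number $Z$ is less than $m+n$. If $n$ is even, a row with median zero that contains a zero contains at least two. The forest then has at most $Z/2+n$ non-isolated vertices, which gives $Z\le2n$.

Apply Proposition 6.1 to every cluster point, and combine it with (6.1). ∎

PROOF OF THEOREM 2.3(b): Write $n=2p+1$ and note that $m^{-1/2}=O(1/n)$. All error terms below are uniform in the column index. In terms of $u=-y$, one cycle is the map

$$\Phi(u)_j=\operatorname{med}_i\big(\operatorname{med}_k(\varepsilon_{ik}+u_k)-\varepsilon_{ij}\big),\qquad u^{(0)}=\beta .$$

It preserves order and commutes with adding constants, so it is nonexpansive in the maximum norm.

*Step 1: A cycle clips each coordinate.* Let $U^-_{ij}(u)\le U^+_{ij}(u)$ be the two middle values of $\varepsilon_{ik}+u_k$, $k\ne j$. The row median is $\varepsilon_{ij}+u_j$ clipped to $[U^-_{ij},U^+_{ij}]$. Let $t_j^\pm(u)$ be a middle order statistic, over $i$, of $U_{ij}^\pm-\varepsilon_{ij}$. Then

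$$\Phi(u)_j\ \text{ is }\ u_j\text{ clipped to }[t^-_j(u),t^+_j(u)].$$

For even $m$ one averages this over the two middle ranks, and the estimates below hold for both. For deterministic $u$, put $\Pi_j^\pm(u,t)=\mathbb P(U^\pm_{1j}(u)-\varepsilon_{1j}\le t)$.

*Step 2: A local limit estimate.* Let $\nu=C\sqrt{L/n}$ and $\omega=C\sqrt L/n$, with large constants. For $j\ne k$, let $S(\zeta)$ count the $l\ne j,k$ with $\varepsilon_{1l}+u_l\le\zeta$. We need two cases:

- $u=\beta$, with centre $\mu$ and $g=(f(\mu-V)+f(\mu+V))/2$;
- $\|u\|\le2\omega$, with centre $0$ and $g=1/2$.

Let $a\in\{p-1,p\}$. By Hoeffding's inequality, $\mathbb P(S(\zeta)=a)\le(mn)^{-10}$ when $\zeta$ is farther than $\nu$ from the centre. Similarly $U^\pm_{1j}$ is within $\nu$ of the centre except with this probability.

Within $\nu$ of the centre, the variance $\varsigma^2$ of $S(\zeta)$ has order $n$ and varies by a factor $1+O(\nu)$. The mean has derivative $ng(1+o(1))$. The local limit theorem for sums of independent Bernoulli variables [19] states that

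$$\big|\mathbb P(S=a)-\varsigma^{-1}\varphi((a-\mathbb ES)/\varsigma)\big|\le C\varsigma^{-2},$$

where $\varphi$ is the standard normal density. Integrating over this window gives

$$\int\mathbb P(S(\zeta)=a)\,d\zeta=\frac{1+o(1)}{ng}.\tag{6.2}$$

In the second case the $o(1)$ terms are $O(\nu)$, by the Lipschitz condition.

*Step 3: The first cycle.* Let $u=\beta$ and $|t-\mu|\le3\nu$. The indicators of $U^\pm_{ij}-\varepsilon_{ij}\le t$ and of $\varepsilon_{ij}>0$ differ with probability $O(\nu)$. Bernstein's inequality on a fine grid of $t$, together with monotonicity, gives

$$\frac1m\#\{i:U^\pm_{ij}-\varepsilon_{ij}\le t\}=\Pi^\pm_j(\beta,t)+\frac{\xi_j}2+O_P\big(\sqrt{\nu L/m}\big).$$

Here $\partial_t\Pi_j^\pm=1/2+O(\nu)$. If $\theta_j^\pm=\mu+O(\nu)$ solves $\Pi_j^\pm(\beta,t)=1/2$, it follows that

$$t_j^\pm(\beta)=\theta_j^\pm-\xi_j+o_P(1/n).$$

Since $|\mu|<V$, the columns $j>p$ are clipped at $t_j^+$ and the columns $k\le p$ at $t_k^-$. By symmetry, $\theta_j^+=\theta^+$ is common to the first group and $\theta_k^-=\theta^-$ to the second.

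Let $\zeta$ have density $f(\cdot-t)$, independently of $S$. Counting the entries below $\zeta$ gives

$$\Pi^-_k(\beta,t)-\Pi^+_j(\beta,t)=\mathbb E\big[\mathbf 1\{S(\zeta)=p-1\}F(\zeta-V)+\mathbf 1\{S(\zeta)=p\}(1-F(\zeta+V))\big].$$

At $t=\theta^+$, the right side is $(\kappa_0+o(1))/n$ by (6.2), and the left side is $(\theta^+-\theta^-)(1/2+O(\nu))$. Therefore

$$u^{(1)}=\text{const}-\xi+\kappa_0v/n+o_P(1/n).\tag{6.3}$$

*Step 4: Cycles near the $L_1$ fit.* First let $u$ be deterministic with mean $\bar u$, and let $\|u\|,|t|\le\omega$. We have $\Pi_j^\pm(u,t)=\Pi_j^\pm(u-t,0)$, and exchangeability gives $\Pi_j^\pm(0,0)=1/2\mp1/(2n)$. For $k\ne j$, with $a=p$ for the upper sign and $a=p-1$ for the lower,

$$\partial_{u_k}\Pi_j^\pm(u,0)=-\int_{\mathbb R}\mathbb P(S(\zeta)=a)f(\zeta-u_k)f(\zeta)\,d\zeta=-\frac{1+O(\nu)}{2n}$$

by (6.2). Since $\nu\omega=o(1/n)$,

$$\Pi_j^\pm(u,t)=\tfrac12+\tfrac12(t-\bar u\mp1/n)+o(1/n).\tag{6.4}$$

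Now take the random vector $u=-\xi+\tau v/n$, with $\tau\ge0$ fixed. To remove its dependence on the rows, split them into $q=\lceil L^{3/2}\rceil$ nearly equal groups. For a group $\Gamma$, form $u^\Gamma$ by omitting the rows of $\Gamma$ from the sums that define $\xi$.

By Hoeffding's inequality, with probability tending to one and for all $\Gamma$,

$$\|u-u^\Gamma\|\le C\sqrt{L/(qm)}=o(1/n),\qquad \|u^\Gamma\|\le\omega,\qquad \bar u^\Gamma=o(1/n).$$

Replacing $u$ by $u^\Gamma$ moves each $U_{ij}^\pm$ by $o(1/n)$.

Conditionally on the other rows, apply (6.4) and the Bernstein bound of Step 3 to the rows of $\Gamma$. Then sum over the groups. The total Bernstein error, divided by $m$, is

$$O\big(\sqrt{q\nu L/m}+qL/m\big)=o(1/n),$$

because $n/L^6\to\infty$. Uniformly for $|t|\le\omega/2$, we obtain

$$\frac1m\#\{i:U^\pm_{ij}(u)-\varepsilon_{ij}\le t\}=\tfrac12+\tfrac12(t+\xi_j\mp1/n)+o_P(1/n).$$

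Thus $t_j^\pm(u)=-\xi_j\pm1/n+o_P(1/n)$. By Step 1,

$$\Phi(-\xi+\tau v/n)=-\xi+\min(\tau,1)\,v/n+o_P(1/n).$$

Moreover, if $\tau<1$, then $-\xi+\tau v/n$ is an *exact* fixed point of $\Phi$ with probability tending to one.

*Step 5: All later cycles.* By (6.3), Step 4 and nonexpansiveness,

$$u^{(2)}=\text{const}-\xi+\kappa v/n+o_P(1/n).$$

For any fixed $\tau\in[0,\kappa)$, this is within $(\kappa-\tau)/n+o_P(1/n)$ of the fixed point $\text{const}-\xi+\tau v/n$. By nonexpansiveness, so are all later iterates. Since $\tau$ can be taken arbitrarily close to $\kappa$,

$$s^{(t)}=\beta-u^{(t)}=\text{const}+\beta+\xi-\kappa v/n+o_P(1/n)$$

uniformly in $t\ge2$. Together with (6.1), this proves (b). ∎
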